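# A short proof of direct duality for generalized problems in complex programming

Claude

*Autonomous unpublished manuscript*

The direct duality theorem of Mahajan and Vartak concerns the problem

$$\begin{aligned}&\text{minimize}\quad \operatorname{Re} f(z,\bar z)+\max\{\operatorname{Re}k^Hz\mid k\in K\}\\&\text{subject to}\quad Az-b+m\in S\ \text{ for some } m\in M,\quad z\in T,\end{aligned}$$

where $f$ is analytic with convex real part, $K$ and $M$ are compact convex sets, and $S$ and $T$ are polyhedral cones. It states that, under an attainment hypothesis on $M$, every optimal solution extends to an optimal solution of the dual with the same value. We give a short, self-contained proof under the original assumptions. The dual constraints are replaced by finitely many vectors through elimination of variables, and one elementary minimax lemma supplies both multipliers.

## Introduction

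Mahajan and Vartak [5, Theorem 4] extended the direct duality theorem of Mond [7] to constraints containing a compact convex set $M$. Following Mond, they linearize the objective function. They then apply a duality theorem for the linearized problem, deduced from a result which they quote, without proof, from a separate manuscript. That result carries the main difficulty, the existence of a dual solution.

The theorem can also be derived from general convex duality. One restricts $M$ to its feasible part and applies the multiplier theorem for affine constraints [9, Theorem 28.2], followed by subdifferential calculus. This route depends on the theory of relative interiors and on the special separation theorem for polyhedral sets [9, Theorem 20.2]. Related duality theories are those of Eisenberg [3] for homogeneous programs and McLinden [6] for structured convex programs.

The proof below needs no separation theorem, relative interiors, subdifferential calculus or previous duality theorem. It uses two classical lemmas, each proved here in one paragraph. The first is a case of Kneser's minimax theorem [4]; the device of minimizing squared positive parts goes back at least to Nikaidô [8] (see also Calder [1]). The second is Weyl's theorem [11], proved by the usual Fourier–Motzkin elimination [10, §12.2]. We keep Mond's linearization, and we treat complex space as a real space, as do Craven and Mond [2]. The contribution of this note is the way these tools are combined in the proof of Theorem 2.

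## Notations and terminology

We regard $C^n$ as a real Euclidean space with inner product $\langle x,y\rangle=\operatorname{Re}x^Hy$, where $H$ denotes the conjugate transpose. A *polyhedral cone* $S$ consists of the nonnegative combinations of finitely many vectors, and
$$S^*=\{v\mid \langle v,s\rangle\ge0\text{ for all }s\in S\}.$$
For a nonempty compact convex set $U$, put
$$\sigma_U(w)=\max\{\langle u,w\rangle\mid u\in U\}.$$
This is a convex function of $w$. For real $t$ we write $t_+=\max\{t,0\}$.

Throughout, $A\in C^{p\times n}$ and $b\in C^p$. The sets $K\subset C^n$ and $M\subset C^p$ are nonempty, compact and convex, and $T\subset C^n$ and $S\subset C^p$ are polyhedral cones. The function $f:C^n\times C^n\to C$ is analytic, and $\varphi(z)=\operatorname{Re}f(z,\bar z)$ is convex. By the chain rule, the real gradient of $\varphi$ is
$$\nabla\varphi(u)=\overline{\nabla_1f(u,\bar u)}+\nabla_2f(u,\bar u),$$
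where $\nabla_1$ and $\nabla_2$ are the gradients in the two arguments of $f$. In this notation the programs of [5] read as follows.

PROBLEM P (Primal):
$$\begin{aligned}&\text{minimize}\quad F(z)=\varphi(z)+\sigma_K(z)\\&\text{subject to}\quad Az-b+m\in S\ \text{ for some }m\in M,\quad z\in T.\end{aligned}$$

PROBLEM D (Dual):
$$\begin{aligned}&\text{maximize}\quad g(u,v)=\varphi(u)-\langle\nabla\varphi(u),u\rangle+\langle b,v\rangle-\sigma_M(v)\\&\text{subject to}\quad \nabla\varphi(u)+k-A^Hv\in T^*\ \text{ for some }k\in K,\quad v\in S^*.\end{aligned}$$

We write $X$ for the feasible set of Problem P, and put
$$P_M=\{m\in M\mid Az-b+m\in S\text{ for some }z\in T\}.$$
Both sets are convex, being the projections of the convex set of feasible pairs $(z,m)$.

## Preliminary results

LEMMA 1. *Let $U$ be a nonempty compact convex set and $V$ a convex set in a Euclidean space, and let $\mu\in R$. If $\sigma_U(w)\ge\mu$ for all $w\in V$, then there is a single $u\in U$ with $\langle u,w\rangle\ge\mu$ for all $w\in V$.*

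Proof. Since $U$ is compact, it suffices to find a $u$ that serves for finitely many given points $w_1,\dots,w_r\in V$. Let $u^0$ minimize the differentiable function $\sum_j(\mu-\langle u,w_j\rangle)_+^2$ over $U$, and put $\lambda_j=(\mu-\langle u^0,w_j\rangle)_+$. The gradient at $u^0$ is $-2\sum_j\lambda_jw_j$. As $U$ is convex, it follows that $\langle u-u^0,\sum_j\lambda_jw_j\rangle\le0$ for all $u\in U$. If the $\lambda_j$ are not all zero, the point $w=\sum_j\lambda_jw_j/\sum_j\lambda_j$ of $V$ therefore satisfies
$$\sigma_U(w)=\langle u^0,w\rangle<\mu,$$
because $\langle u^0,w_j\rangle<\mu$ whenever $\lambda_j>0$. This contradicts the assumption. So every $\lambda_j$ vanishes, and $u^0$ is the required point. ∎

LEMMA 2. *A polyhedral cone in a Euclidean space is the solution set of finitely many homogeneous linear inequalities.*

Proof. The cone generated by $e_1,\dots,e_r$ is obtained by eliminating the real variables $\xi_l$ from the system $y=\sum_l\xi_le_l$, $\xi_l\ge0$, in which each equation counts as two inequalities. It is enough to show that eliminating one variable $\xi$ from a finite homogeneous linear system leaves another such system. The inequalities involving $\xi$ can be written as $\alpha_i\le\xi$ or $\xi\le\beta_j$, where $\alpha_i$ and $\beta_j$ are linear forms in the other variables. They have a solution $\xi$ exactly when $\alpha_i\le\beta_j$ for all pairs $i,j$. These conditions, together with the inequalities not involving $\xi$, form the new system. ∎

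## Duality

We first recall weak duality [5, Theorem 2] and its usual proof.

THEOREM 1. *If $z$ is feasible for Problem P and $(u,v)$ is feasible for Problem D, then $F(z)\ge g(u,v)$.*

Proof. Take $m$ and $k$ as in the constraints. Convexity gives $\varphi(z)\ge\varphi(u)+\langle\nabla\varphi(u),z-u\rangle$. Also $\sigma_K(z)\ge\langle k,z\rangle$ and $\sigma_M(v)\ge\langle m,v\rangle$. Hence
$$F(z)-g(u,v)\ge\langle\nabla\varphi(u)+k-A^Hv,\,z\rangle+\langle v,\,Az-b+m\rangle\ge0.\qquad∎$$

The next statement is [5, Theorem 4].

THEOREM 2. *Let $z^0$ be an optimal solution of Problem P, and assume:*

> (H) *for each $v$ such that $(z^0,v)$ is feasible for Problem D, the maximum of $\langle m,v\rangle$ over $m\in M$ is attained at some point of $P_M$.*

*Then there is a $v^0$ such that $(z^0,v^0)$ is an optimal solution of Problem D and $g(z^0,v^0)=F(z^0)$.*

Proof. Put $c=\nabla\varphi(z^0)$ and $\mu=\langle c,z^0\rangle+\sigma_K(z^0)$.

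(i) *Choice of $k^0$.* Let $z\in X$ and $0<\lambda\le1$. Since $z^0$ is optimal, and $X$ and $\sigma_K$ are convex,
$$0\le F\big(z^0+\lambda(z-z^0)\big)-F(z^0)\le\lambda\big[\langle c,z\rangle+\sigma_K(z)-\mu\big]+o(\lambda).$$
Dividing by $\lambda$ and letting $\lambda\to0$ gives $\sigma_{c+K}(z)\ge\mu$. Lemma 1, with $U=c+K$ and $V=X$, now yields $a=c+k^0$, where $k^0\in K$, such that
$$\langle a,z\rangle\ge\mu\quad\text{for all }z\in X.\tag{1}$$

(ii) *Choice of $v^0$.* Consider the set
$$E=\{(y,t)\in C^p\times R\mid Az-y\in S\text{ and }\langle a,z\rangle\le t\text{ for some }z\in T\}.$$
It consists of the nonnegative combinations of the points
$$(Az,\langle a,z\rangle)\ \ (z\in T),\qquad(-s,0)\ \ (s\in S),\qquad(0,1).\tag{2}$$
Here $z$ and $s$ need only run through generators of $T$ and $S$, so $E$ is a polyhedral cone. By Lemma 2 it is defined by finitely many inequalities $\langle v,y\rangle\le\tau t$. Each $\tau$ is nonnegative because $(0,1)\in E$. After scaling, we therefore have
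$$E=\{(y,t)\mid\langle v_i,y\rangle\le t\ \ (i\in I),\quad\langle w_j,y\rangle\le0\ \ (j\in J)\}\tag{3}$$
with $I$ and $J$ finite.

Let $m\in P_M$; such points exist since $z^0\in X$. By the definition of $P_M$, we have $(b-m,t)\in E$ for some $t$. Thus $y=b-m$ satisfies all the inequalities indexed by $J$. On the other hand, whenever $(b-m,t)\in E$, the vector $z$ in the definition of $E$ lies in $X$, so $t\ge\mu$ by (1). It follows from (3) that $I$ is nonempty and that
$$\max_{i\in I}\langle v_i,b-m\rangle\ge\mu.$$
Apply Lemma 1 again, with $U$ the convex hull of the $v_i$ and $V=b-P_M$. We obtain a convex combination $v^0$ of the $v_i$ such that
$$\langle v^0,b-m\rangle\ge\mu\quad\text{for all }m\in P_M.\tag{4}$$

(iii) *Optimality.* Like each $v_i$, the vector $v^0$ satisfies $\langle v^0,y\rangle\le t$ on $E$. At the points (2) this says that
$$c+k^0-A^Hv^0\in T^*,\qquad v^0\in S^*.$$
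So $(z^0,v^0)$ is feasible for Problem D. By (H), there is an $m^0\in P_M$ with $\sigma_M(v^0)=\langle m^0,v^0\rangle$. Then (4) gives
$$g(z^0,v^0)=\varphi(z^0)-\langle c,z^0\rangle+\langle v^0,b-m^0\rangle\ \ge\ \varphi(z^0)-\langle c,z^0\rangle+\mu=F(z^0).$$
By Theorem 1, equality holds and $(z^0,v^0)$ is optimal. ∎

REMARK. The point of $P_M$ in (H) may depend on $v$, and (H) is used only for the one vector $v^0$. Analyticity of $f$ is used only to ensure that $\varphi$ is differentiable, with the stated gradient.

## Special cases

If $M=\{0\}$ and Problem P is feasible, then $P_M=M$ and (H) holds automatically. Theorem 2 then gives Mond's theorem [7, Theorem 5].

If $f(z,\bar z)=c^Hz$, then $\nabla\varphi\equiv c$ and the variable $u$ drops out of Problem D. Theorem 2 becomes [5, Theorem 1]. Thus the result on which the original proof depends is also proved here.

Even for linear $f$, hypothesis (H) cannot be omitted. Take $n=p=1$, $A=1$, $b=0$, $f(z,\bar z)=z$, $K=S=\{0\}$, $T=R$ and $M=\{m\mid |m-i|\le1\}$. The only primal feasible point is $z=0$, with value $0$. The dual constraints require $v=1-it$ with $t$ real, and then $g(u,v)=t-\sqrt{1+t^2}<0$. The dual supremum $0$ is therefore not attained.

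## References

[1] J. Calder, "An elementary proof of a minimax theorem", arXiv:2511.19416 (2025).

[2] B.D. Craven and B. Mond, "Converse and symmetric duality in complex nonlinear programming", *J. Math. Anal. Appl.* 37 (1972), 617-626.

[3] E. Eisenberg, "Duality in homogeneous programming", *Proc. Amer. Math. Soc.* 12 (1961), 783-787.

[4] H. Kneser, "Sur un théorème fondamental de la théorie des jeux", *C. R. Acad. Sci. Paris* 234 (1952), 2418-2420.

[5] D.G. Mahajan and M.N. Vartak, "Duality for generalized problems in complex programming", *Bull. Austral. Math. Soc.* (1976), 11-22, doi:10.1017/S0004972700024825.

[6] L. McLinden, "Symmetric duality for structured convex programs", *Trans. Amer. Math. Soc.* 245 (1978), 147-181.

[7] B. Mond, "Duality for complex programming", *J. Math. Anal. Appl.* 46 (1974), 478-486.

[8] H. Nikaidô, "On von Neumann's minimax theorem", *Pacific J. Math.* 4 (1954), 65-72.

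[9] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[10] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[11] H. Weyl, "Elementare Theorie der konvexen Polyeder", *Comment. Math. Helv.* 7 (1935), 290-306.
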